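\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{RIS-assisted Cell-Free MIMO with Few Phase Configurations: A Sharp Worst-Case Stability Threshold at $\pi/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconfigurable intelligent surface (RIS) serving $K$ locations may need a separate phase configuration for each of them to reach the boundary of the stability region. We determine the worst-case order of the number of configurations needed to support a fraction $\rho\ne\pi/4$ of that region, when the configurations may depend on the arrival rates. The setting is the cell-free uplink of Bou Chaaya, Assaad and Chahed, with their effective-SINR rates and unit-diagonal correlation matrices, extended by power control and location-dependent correlation. For $\rho<\pi/4$, $O(\log K)$ configurations suffice, and this order can be necessary. For a rectangular surface under far-field scattering, $O(1)$ configurations suffice. The constants are very large, but depend only on $\rho$ and the number of access points, and not on the size of the surface or the signal-to-noise ratios. For $\rho>\pi/4$, some large far-field networks require $\Omega(K)$ configurations. The same threshold governs the delay caused by slow reconfiguration, which in the worst case jumps from $O(1)$ to $\Omega(K)$ reconfiguration periods.
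\end{abstract}

\section{INTRODUCTION}

A reconfigurable intelligent surface (RIS) extends coverage with passive hardware, but changing its phases takes time and signaling. When the users lie in many directions, the surface can point at them in turn, which requires many configurations and makes each user wait. It can also split its beam among them, which is lossy because its elements control only phases. A basic question is how much traffic a surface can carry with few configurations.

Mu et al.\ \cite{mu} characterized the capacity region of a RIS-assisted downlink when the number of reconfigurations tends to infinity, and gave inner bounds when it is finite. Wu et al.\ \cite{wu} optimized a prescribed number of configurations in wireless powered networks, and Li et al.\ \cite{li} compared static and reconfigurable surfaces numerically. Chen et al.\ \cite{chen} showed that a static surface asymptotically retains $4/\pi^2$ of the received power, provided that the number of suitably placed access points (APs) grows with the surface. Without modulus constraints, semidefinite rank reduction approximates $K$ average gains by $O(\log K)$ beamformers \cite{syz}. For one quadratic gain under modulus constraints, semidefinite relaxation achieves the ratio $\pi/4$ \cite{szy}, the constant of the complex little Grothendieck theorem \cite{pisier}. Bou Chaaya, Assaad and Chahed \cite{src} used this ratio to stabilize $78.5\%$ of the stability region of a cell-free network whose users arrive and depart.

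In \cite{src}, all locations share one correlation matrix, so the same configuration is best for all of them. Here each of the $K$ locations has its own unit-diagonal correlation matrix and can reduce its power. We keep the rate formula of \cite{src}, and we ask how many configurations, chosen for the given arrival rates, support a fraction $\rho$ of the stability region.

The answer changes abruptly at $\pi/4$. For a fixed number of APs, the worst-case number of configurations is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $0<\rho<\pi/4$ & $\pi/4<\rho\le1$\\ \hline
Arbitrary unit-diagonal correlation & $\Theta(\log K)$ & $\Theta(K)$\\
Rectangular surface, far-field scattering & $\Theta(1)$ & $\Theta(K)$
\end{tabular}
\end{center}
The loss of $\pi/4$ in \cite{src} comes from the algorithm. The table shows that the same number is the exact limit for a surface with few configurations, even with unlimited computation. The upper bounds hold for all locations simultaneously, with interference, at every signal-to-noise ratio. They are existence results with very large constants. We know of no earlier determination of this threshold.

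Several ideas in the proof are borrowed. Lemma~\ref{lem:random} adapts Maurey's extrapolation argument \cite{maurey}, and Lemma~\ref{lem:grid} adapts the truncation scheme of de Leeuw, Kahane and Katznelson \cite{dkk}. Conditioning to reduce correlations, followed by a rounding that respects means, comes from \cite{brs,rt}. The search for a gap between scales is familiar from strong regularity lemmas \cite{afks}. Standard concentration inequalities can be found in \cite{blm}.

\section{SYSTEM MODEL}

Inequalities between vectors are coordinatewise. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate dependence on parameters.

\subsection{CHANNEL MODEL}

There are $N$ single-antenna APs, $K$ locations and $M$ reflecting elements, and there are no direct links. A \emph{configuration} is a vector $\phi\in\mathbb C^M$ with $|\phi_m|=1$ for all $m$. The channel from the surface to AP $n$ has covariance $\widetilde\alpha_nR_{\rm t}$, and the channel from location $k$ to the surface has covariance $\overline\alpha_kR_{{\rm r},k}$. As in \cite{src}, the correlation matrices are positive semidefinite with unit diagonal. For power budgets $P_k$ and noise variance $\sigma^2$, the normalized gain of location $k$ is
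\[
\eta_k(\phi)=\phi^HR_k\phi,\qquad
R_k=\frac{\overline\alpha_kP_k\sum_n\widetilde\alpha_n^2}{\sigma^2\sum_n\widetilde\alpha_n}\;R_{\rm t}\odot R_{{\rm r},k}^{\intercal}.
\]
Each $R_k$ is positive semidefinite with constant positive diagonal. We use the same formula for $\eta_k$ on all of $\mathbb C^M$, and write $\|z\|_R=(z^HRz)^{1/2}$ for $R\succeq0$.

We call the network \emph{far-field} if its elements form a grid, indexed by $0\le m_i<M_i$ for $i=1,2$, and its correlation matrices are mixtures of outer products of plane waves. This includes linear surfaces, line-of-sight links and isotropic scattering. Put $e(s)=e^{2\pi is}$. An entrywise product of plane waves is a plane wave, so there are then finite positive measures $\mu_k$ on $\mathbb T^2=(\mathbb R/\mathbb Z)^2$ with
\begin{equation}\label{eq:far}
\eta_k(\phi)=\int|F_\phi|^2\,d\mu_k,\qquad F_\phi(\xi)=M^{-1/2}\sum_m\phi_m\,e(m\cdot\xi).
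\end{equation}

\subsection{UPLINK TRANSMISSION}

An \emph{action} is a pair $(\phi,x)$, where $\phi$ is a configuration and $0\le x\le\eta(\phi)$ lists the normalized received powers. The effective SINR of \cite{src} gives the rates
\begin{equation}\label{eq:rate}
r_k(x)=\log\Big(1+\frac{Gx_k}{1+\|x\|_1}\Big),\qquad
G=\frac{(\sum_n\widetilde\alpha_n)^2}{\sum_n\widetilde\alpha_n^2}\in[1,N].
\end{equation}
This expression is obtained in \cite{src} from a Gaussian approximation of the cascaded channels. We take it as the definition of the service rates. We will use it in the form
\begin{equation}\label{eq:slope}
r_k(x)=x_k\,s_k(x),\qquad s_k(x)=\int_0^1\frac{G\,du}{1+\|x\|_1+uGx_k}\le G.
\end{equation}

\subsection{USERS / FLOWS ARRIVAL MODEL}

Flows arrive at the locations as independent Poisson processes, and their sizes are independent exponential variables of mean one. Let $X_k(t)$ be the number of flows at location $k$. While it is positive, it decreases at the rate $r_k$, averaged over the physical-layer slots.

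\begin{definition}
A \emph{schedule} is a finitely supported random action, and its \emph{mean rate} is $\E\,r(x)$. For a set $\cC$ of configurations, $\Lambda(\cC)$ is the set of mean rates of schedules with $\phi\in\cC$. We write $\Lambda$ when all configurations are allowed.
\end{definition}

These sets are convex. They are also closed under decreasing coordinates, because $x=v/(1-\|v\|_1)$ is an increasing function of $v=x/(1+\|x\|_1)$. A fixed schedule stabilizes all arrival rates strictly below its mean rate, since the locations then behave as $M/M/1$ queues. Outside $\Lambda$, a separating hyperplane shows that the expected backlog grows linearly under every policy. Hence $\Lambda$ is the stability region, up to its boundary. By Carath\'eodory's theorem, each of its points needs at most $K+1$ configurations.

\section{RIS PHASE SHIFTS DESIGN}

Given $\lambda\in\Lambda$ and $\rho\in(0,1]$, the design problem is
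\[
\text{minimize }|\cC|\quad\text{subject to}\quad\rho\lambda\in\Lambda(\cC).
\]
We will serve most of the traffic by a randomized rounding that loses $\pi/4$. The small remainder will be served by cruder configurations during a small share of the time. To measure a remainder $y\in\mathbb R_+^K$, define
\[
\cost(y)=\min\big\{\max_m\Psi_{mm}:\ \Psi\succeq0,\ \tr(R_k\Psi)\ge y_k\text{ for all }k\big\}.
\]
This function is monotone and sublinear, and $\cost(\E\,\eta(\phi))\le1$ for every random configuration.

For far-field networks we use a second measure. Split $\mathbb T^2$ into $M$ cells $Q$ with sides $1/M_1$ and $1/M_2$, and put
\[
\|h\|_*=\frac1M\sum_Q\sup_Q|h|,\qquad
\cost_*(y)=\inf\Big\{\|h\|_*:\ h\ge0,\ \int h\,d\mu_k\ge y_k\text{ for all }k\Big\}.
\]
It is also monotone and sublinear. The Plancherel--P\'olya inequality states that
\begin{equation}\label{eq:pp}
\|h\|_*\le C\int|h(\xi)|\,d\xi
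\end{equation}
for trigonometric polynomials of degree at most $M_i$ in $\xi_i$. Applied to $h=\E|F_g|^2$ with $g\sim\mathcal{CN}(0,\Psi)$, it gives $\cost_*\le C\cost$.

\subsection{SERVING A SMALL REMAINDER}

\begin{lemma}\label{lem:random}
Let $0<\tau<1$ and $\cost(y)\le1$. There is a centered random vector $\psi$ with $|\psi_m|\le1$ such that
\[
\Pr\{\eta_k(v+\psi)<c_\tau y_k\}\le\tau\qquad\text{for all $k$ and all }v\in\mathbb C^M.
\]
\end{lemma}

\begin{proof}
Put $s=\tau/36$ and $T=s^{-2}$, and let $\Psi_0$ attain $\cost(y)$. Given $\Psi_j$, draw $g^j\sim\mathcal{CN}(0,\Psi_j)$, and obtain $\hat g^j$ by setting to zero its entries of modulus above $T$. Let
\[
\Psi_{j+1}=\tfrac12T^2\,\E(g^j-\hat g^j)(g^j-\hat g^j)^H .
\]
By induction all diagonal entries are at most one, because $\E|g^j_m|^4\le2$. With independent uniform phases $U_j$, define
\[
\psi=T^{-1}\sum_{j\ge0}2^{-j-1}U_j\,\hat g^j .
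\]

Fix $k$ with $y_k>0$. The sequence $w_j=\tr(R_k\Psi_j)$ is bounded, so there is a first $j$ with $w_{j+1}\le4w_j$. For this $j$ we have $w_j\ge4^jy_k$. Markov's inequality gives
\[
\Pr\{\eta_k(g^j)<s^2w_j\}\le \frac{e}{\det(I+R_k\Psi_j/(s^2w_j))}\le es^2,\qquad
\Pr\{\eta_k(g^j-\hat g^j)>s^2w_j/4\}\le32s^2 .
\]
Outside these two events, the $j$th term of $\psi$ has $R_k$-seminorm at least $s^3\sqrt{y_k}/4$. Condition on everything except $U_j$, and project $v+\psi$ onto $\hat g^j$ in this seminorm. Since $\Pr\{|\alpha+U_j|<s\}\le s$ for every $\alpha\in\mathbb C$, we get $\eta_k(v+\psi)\ge s^8y_k/16$ with total failure probability at most $36s$.
\end{proof}

\begin{lemma}\label{lem:grid}
On an $M_1\times M_2$ grid, let $h\ge0$ and $\|h\|_*\le1$. There are at most $C$ configurations $\phi^l$ such that $\max_l|F_{\phi^l}|^2\ge ch$ on $\mathbb T^2$.
\end{lemma}

\begin{proof}
Let $S$ be a large absolute constant, $n_i=\lceil M_i/S\rceil$, and $\Gamma=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ with cyclic maximum distance $|j-j'|$. Put $\xi_j=(j_1/n_1,j_2/n_2)$, and let $Q_j$ be the box with lower corner $\xi_j$ and sides $1/n_i$. Each cell meets at most four boxes, so $a_j=(\sup_{Q_j}h/M)^{1/2}$ satisfies $\|a\|_2\le2$.

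Call a sequence $W\ge0$ on $\Gamma$ \emph{slow} if $W_{j'}\le(1+|j-j'|)^2W_j$ for all $j,j'$. Sums of slow sequences are slow. For any sequence $v$, put
\[
v^\sharp_j=\max_{j'}|v_{j'}|(1+|j-j'|)^{-2},\qquad \check v(m)=\sum_jv_j\,e(-m\cdot\xi_j).
\]
Then $v^\sharp$ is slow, $v^\sharp\ge|v|$ and $\|v^\sharp\|_2\le C\|v\|_2$.

We first construct $p$ such that $|\check p|\le1$, $|p|\ge ca$, and $|p|$ is slow. Start from $p=0$ and $W=c_0a^\sharp$. At stage $s=0,1,\dots$ we have $|p|\le W$, with gap $\gamma_s=\sum_j(W_j^2-|p_j|^2)$. Put
\[
u_j=\pm i\,\frac{p_j}{|p_j|}\,(W_j^2-|p_j|^2)^{1/2},
\]
with the convention $0/|0|=1$. Then $|p+u|=W$. By Khintchine's inequality, the signs can be chosen so that the mean of $|\check u|^8$ over $\Gamma$ is at most $C\gamma_s^4$. Define $v$ by $\check v=\check u\,\one\{|\check u|>2^{-s-1}\}$. Parseval's identity gives $\|v\|_2\le C8^s\gamma_s^2$.

Replace $p$ by $p+u-v$ and $W$ by $W+v^\sharp$. This changes $\check p$ by at most $2^{-s-1}$, and the new pair satisfies $0\le W-|p|\le2v^\sharp$. Hence $\gamma_{s+1}\le C8^s\gamma_s^2\|W\|_2$. If $c_0$ is a small absolute constant, induction gives $\gamma_s\le16^{-s}\gamma_0$ and $\|W\|_2\le1$. In the limit $|p|=W$, and $p$ has the required properties.

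Fix a smooth function $\chi$ on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere. Put $\chi_m=\prod_i\chi((m_i+\frac12)/M_i)$, normalized so that $\chi\le1$, and $\psi_m=\chi_m\check p(m)$. Then
\[
F_\psi(\xi)=\sqrt M\sum_jp_jV(\xi-\xi_j),\qquad V(\xi)=\frac1M\sum_m\chi_m\,e(m\cdot\xi).
\]
Let $\langle\xi\rangle=\max_iM_i\operatorname{dist}(\xi_i,\mathbb Z)$. We have $|V(\xi)|\ge c$ for $\langle\xi\rangle\le1/4$, because in each of the two factors of $V$ the phases lie in a quarter circle. Poisson summation gives $|V(\xi)|\le C(1+\langle\xi\rangle)^{-5}$.

Suppose that $\langle\xi-\xi_j\rangle\le1/4$. Then $\langle\xi-\xi_{j'}\rangle\ge S|j-j'|/4$ for $j'\ne j$. Since $|p|$ is slow, the terms with $j'\neq j$ contribute at most $CS^{-5}\sqrt M|p_j|$. For large $S$ we obtain $|F_\psi(\xi)|^2\ge c\sup_{Q_j}h$.

Multiplying $\psi$ by a plane wave translates $F_\psi$, and $O(S^2)$ translates of these neighborhoods cover all the boxes $Q_j$ at once. Finally, a vector with entries in the unit disc is the average of two configurations. In each direction, one of the two has at least its gain.
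\end{proof}

\begin{lemma}\label{lem:repair}
Let $t>0$, $\|y\|_1\le t$ and $\cost(y)\le t$. There is a schedule with at most $C\log2K$ configurations, whose actions satisfy $x\le y/t$ and whose mean rate is at least $cGy/(Nt)$. In a far-field network, the hypothesis on $\cost$ may be replaced by $\cost_*(y)\le t$, and $C$ configurations suffice.
\end{lemma}

\begin{proof}
We find a list of configurations in which, for every $k$, at least a fraction $c$ satisfy $\eta_k\ge cy_k/t$. In general, take $O(\log2K)$ independent samples from Lemma~\ref{lem:random}, applied to $y/t$ with $\tau=1/2$. By Hoeffding's inequality, they can be chosen so that a quarter of them work for each $k$. Write each sample as the average of two configurations, and use the convexity of $\eta_k$. In the far-field case, Lemma~\ref{lem:grid} and \eqref{eq:far} give $\sum_l\eta_k(\phi^l)\ge cy_k/t$ for a list of length at most $C$, which is enough.

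Share the time equally over the list. Set $x_k=cy_k/t$ when this is feasible, and $x_k=0$ otherwise. Then $\|x\|_1\le1$, so $s_k(x)\ge G/(N+2)$.
\end{proof}

\subsection{ROUNDING WITH LOSS $\pi/4$}

Classical Gaussian rounding controls only mean gains. That is not enough here, since the rates are nonlinear and a mean may be due to rare events. The next lemma provides the additional control. Fix $0<\varepsilon<1/4$ and put
\[
\kappa=(1-\varepsilon)^2\sqrt\pi/2 .
\]

\begin{lemma}\label{lem:round}
For every $\tau\in(0,1)$ there is an integer $n=n(\tau)$, and for every $\beta>0$ there are $\delta,\theta>0$ depending only on $\varepsilon,\tau,\beta$, with the following property. Let $D$ be diagonal with $\tr D=1$ and $D\succeq I/(2M)$. Let $R$ have constant diagonal, with $0\preceq R\preceq D$. Let $\phi^0$ be a random configuration with mean $a$ and covariance $\Sigma$, where $\|D^{1/2}\Sigma D^{1/2}\|\le\delta$. Put $w=\E\,\eta(\phi^0)$, and let $\cost(d)\le\theta$. Then there are i.i.d.\ configurations $\phi^1,\dots,\phi^n$ such that:
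\begin{enumerate}
\item[(a)] $\Pr\{\eta_k(\phi^1)<d_k\}\le\tau$ for every $k$.
\item[(b)] $\Var Y(\phi^1)\le\beta$ for every real function $Y$ that is $1$-Lipschitz for $\|\cdot\|_R$.
\item[(c)] With $\bar\eta=\frac1n\sum_{l=1}^n\eta(\phi^l)$, the vector $y=(\kappa^2w-\bar\eta)^+$ satisfies $\cost(\E y)\le\tau$. In a far-field network, also $\E\cost_*(y)\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose the parameters in the following order: $n$, a size threshold $M_0$, small numbers $\nu$ and $\delta$, and finally $\theta$. Below we define a random vector $f^0$ with $|f^0_m|\le1-2\nu$. Let $\psi$ be independent of it, given by Lemma~\ref{lem:random} for $d/\theta$ and $\tau/2$. With further independent uniform phases $U_m$, put
\begin{equation}\label{eq:mobius}
f=f^0+\nu\psi,\qquad\phi_m=\frac{U_m+f_m}{1+\overline{f_m}U_m}.
\end{equation}
Given $f$, the $\phi_m$ are independent points of the unit circle. They have means $f_m$ and Poisson-kernel densities between $\nu/2$ and $2/\nu$. The $\phi^l$ are independent copies of $\phi$.

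\emph{Proof of (a).} Condition on $f$, with $\eta_k(f)>0$, and write $X=f^HR_k\phi=\sum_mb_m\phi_m$. Then $\E X=\eta_k(f)$ and $|X|^2\le\eta_k(f)\eta_k(\phi)$. Let $0<s<1/2$. If $\E X\ge\|b\|_2/s$, Chebyshev's inequality gives $\Pr\{|X|<s^3\E X\}\le4s^2$. Otherwise,
\[
\Pr\{|X|<s^3\E X\}\le\Pr\{|X|<s^2\|b\|_2\}\le C_\nu s .
\]
For the last bound, if some $|b_m|\ge s\|b\|_2$, condition on the other coordinates and use the density bound. If there is no such $m$, apply the Berry--Esseen theorem to $\operatorname{Re}X$, whose variance is at least $\nu\|b\|_2^2/4$.

Thus $\eta_k(\phi)\ge c_{\nu,\tau}\eta_k(f)$ except with probability $\tau/2$. By Lemma~\ref{lem:random}, $\eta_k(f)\ge c_\tau\nu^2d_k/\theta$ except with probability $\tau/2$. A small $\theta$ gives (a).

\emph{Proof of (b) and (c) for $M\ge M_0$.} Let $Z\sim\mathcal{CN}(0,1)$. For $\alpha,\alpha'\in\mathbb C$ and $s>0$,
\[
\E\,e^{-s|\alpha+\alpha'Z|^2}
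=\frac{\exp\big(-s|\alpha|^2/(1+s|\alpha'|^2)\big)}{1+s|\alpha'|^2}
\le\frac1{1+s|\alpha|^2+s|\alpha'|^2}
=\E\,e^{-s(|\alpha|^2+|\alpha'|^2)|Z|^2}.
\]
Since $\sqrt u$ is a constant multiple of $\int_0^\infty(1-e^{-su})s^{-3/2}ds$, and $\E|Z|=\sqrt\pi/2$, we obtain
\begin{equation}\label{eq:rice}
\E|\alpha+\alpha'Z|\ge\tfrac{\sqrt\pi}2\,(|\alpha|^2+|\alpha'|^2)^{1/2}.
\end{equation}

Put $\zeta=1-\varepsilon$ and $v_m=(1-\zeta^2|a_m|^2)^{1/2}$. By \eqref{eq:rice}, the functional $\alpha+\alpha'\overline Z\mapsto\frac{\sqrt\pi}2(\alpha\zeta a_m+\alpha'v_m)$ has norm at most one on a subspace of $L^1$. The Hahn--Banach theorem gives a function $A_m$ with
\[
|A_m|\le1,\qquad\E A_m(Z)=\tfrac{\sqrt\pi}2\,\zeta a_m,\qquad\E A_m(Z)\overline Z=\tfrac{\sqrt\pi}2\,v_m .
\]
Draw $g\sim\mathcal{CN}(0,\Sigma)$. Averaging over an independent $Z'\sim\mathcal{CN}(0,1)$, set
\[
f^0_m=\zeta\,\E_{Z'}A_m(Z_m),\qquad Z_m=\frac{\zeta g_m+\sqrt{1-\zeta^2}\,Z'}{v_m}.
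\]
Then $|f^0_m|\le1-\varepsilon$, and Gaussian smoothing makes $f^0_m$ a $C_\varepsilon$-Lipschitz function of $g_m$. We take $\nu\le\varepsilon/2$.

Because $\Sigma_{mm}=1-|a_m|^2$, each $Z_m$ is standard, and $\E Z_m\overline{g_{m'}}=\zeta\Sigma_{mm'}/v_m$. Gaussian regression therefore gives $\E f^0=\kappa a$ and $\E f^0g^H=\kappa\Sigma$. As $\psi$ is centered, the vector $z=a+g$ satisfies
\begin{equation}\label{eq:cross}
\E\,\phi z^H=\kappa\,\E\,\phi^0(\phi^0)^H,\qquad\E\,zz^H=\E\,\phi^0(\phi^0)^H .
\end{equation}

For any positive semidefinite form $q$, put $u=q(\phi)-q(\phi-\kappa z)$. Then $u\le q(\phi)$, and \eqref{eq:cross} gives $\E u=\kappa^2\E q(\phi^0)$. Also $|u|\le2\sqrt{q(\phi)q(z)}+q(z)$. H\"older's inequality and the Gaussian moment bound $\E q(z)^2\le C(\E q(z))^2$ imply $\|u\|_{L^{4/3}}\le C(\E q(\phi)+\E q(\phi^0))$.

The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum X_l|^p\le2\sum\E|X_l|^p$ for independent centered variables and $1\le p\le2$. With $p=4/3$, it shows that the average $\bar u$ of $n$ copies satisfies
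\begin{equation}\label{eq:lln}
\E|\bar u-\E u|\le Cn^{-1/4}\big(\E q(\phi)+\E q(\phi^0)\big).
\end{equation}
Taking $q=\eta_k$ gives $\cost(\E y)\le Cn^{-1/4}$.

In the far-field case, take $q(\phi)=|F_\phi(\xi)|^2$ for each $\xi$. Now $\bar u-\E u$ is a trigonometric polynomial in $\xi$, and $y_k\le\int|\bar u-\E u|\,d\mu_k$. Inequalities \eqref{eq:pp} and \eqref{eq:lln}, with Parseval's identity, give $\E\cost_*(y)\le Cn^{-1/4}$. This proves (c) with $n=O(\tau^{-4})$.

For (b), note that $R$ has constant diagonal and trace at most one, so $|R_{mm'}|\le1/M$. Split a Euclidean unit vector into its entries of modulus above $M^{-1/4}$ and the rest. The first part has $\ell^1$ norm at most $M^{1/4}$, and hence $R$-seminorm at most $M^{-1/4}$. The second part obeys the same bound because $R\preceq D$. Thus $\|R\|\le4M^{-1/2}$.

Since $|f_m|\le1-\varepsilon/2$, the map \eqref{eq:mobius} is $C_\varepsilon$-Lipschitz in $f_m$ and in the angle of $U_m$. Deleting $\nu\psi$ therefore changes $Y$ by at most $C_\varepsilon\nu$. After this deletion, $Y$ is $C_\varepsilon\|R\|^{1/2}$-Lipschitz in the vector of angles. Using $R\preceq D$, it is also $C_\varepsilon\sqrt\delta$-Lipschitz in the standard Gaussian vector that generates $g$. The Poincar\'e inequalities for the circle and the Gaussian measure give
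\[
\Var Y(\phi)\le C_\varepsilon(M^{-1/2}+\delta+\nu^2).
\]
This is at most $\beta$ for large $M_0$ and small $\delta,\nu$.

\emph{Proof of (b) and (c) for $M<M_0$.} Take $f^0=(1-2\nu)a$. We have $\Sigma_{mm}\le2M_0\delta$, and so
\[
\E|\phi_m-a_m|^2\le\Sigma_{mm}+4\nu\le\gamma:=2M_0\delta+4\nu .
\]
Hence $\Var Y(\phi)\le\E\|\phi-a\|_D^2\le\gamma$. Since $\kappa^2<4/5$, we have $\kappa^2\eta_k(a)\le\eta_k(\phi^l)+4\eta_k(\phi^l-a)$. Together with $w_k=\eta_k(a)+\tr(R_k\Sigma)$, this gives
\[
y_k\le\tr(R_k\Psi),\qquad\Psi=\Sigma+\frac4n\sum_{l=1}^n(\phi^l-a)(\phi^l-a)^H .
\]
Thus $\E\cost(y)\le\E\tr\Psi\le5M_0\gamma$. Small $\delta$ and $\nu$ give (b) and both parts of (c).
\end{proof}

\section{STABILITY ANALYSIS OF THE NETWORK}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $N$ and $0<\rho<\pi/4$ there is $B=B(\rho,N)$ with the following property. In every network of Section II with $N$ APs, and for every $\lambda\in\Lambda$, there is a schedule with mean rate at least $\rho\lambda$ that uses at most $B\log2K$ configurations. If the network is far-field, at most $B$ configurations suffice. In both cases the schedule can be chosen so that all its actions satisfy $r(x)\le B\lambda$.
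\end{theorem}

The last assertion implies that every location with traffic is served during at least a fraction $\rho/B$ of the time, however many locations there are. We need two more lemmas. The first separates the locations that are cheap to serve from a set with bounded total gain.

\begin{lemma}\label{lem:split}
Let $0<t<1$, and let $\vartheta$ be a positive function on $[1,\infty)$. There is a finite set $\mathcal H\subset[1,\infty)$, depending only on $\varepsilon,t,\vartheta$, with the following property. For every $b\ge0$ with $\|b\|_1\le1/\varepsilon$, there are $H\in\mathcal H$, a partition $\cA,\cB,\cZ$ of the locations, and a diagonal $D\succeq I/(2M)$ of trace one, such that
\[
\sum_{k\in\cA}R_k\preceq HD,\qquad\cost(b\one_{\cB})\le\vartheta(H),\qquad
\cost(b\one_{\cB\cup\cZ})\le t,\qquad\|b\one_{\cZ}\|_1\le t .
\]
\end{lemma}

\begin{proof}
Put $h_1=1/(\varepsilon t)$ and $h_{i+1}=\max\{2h_i,\,1/(\varepsilon\vartheta(4h_i))\}$. Let $\Psi_i\succeq0$ maximize
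\[
\sum_k\min\{b_k,\tr(R_k\Psi)\}-h_i\max_m\Psi_{mm},
\]
and let $\mathcal S_i=\{k:\tr(R_k\Psi_i)<b_k\}$. Comparison with $\Psi=0$ bounds the diagonal of $\Psi_i$ by $1/(\varepsilon h_i)$. The restriction of $b$ to the complement of $\mathcal S_i$ therefore has cost at most $1/(\varepsilon h_i)$.

Adding to $\Psi_i$ a small multiple of any $\Psi\succeq0$ with unit diagonal shows that $\sum_{k\in\mathcal S_i}\tr(R_k\Psi)\le h_i$. By semidefinite duality, $\sum_{k\in\mathcal S_i}R_k$ is dominated by a diagonal matrix of trace at most $h_i$. For $\cA_i=\mathcal S_1\cup\dots\cup\mathcal S_i$, the same holds with trace at most $2h_i$. Add a multiple of $I$ to raise this trace to $4h_i$.

The sets $\cA_i$ increase, so some $i\le\lceil1/(\varepsilon t)\rceil$ has $\|b\one_{\cA_{i+1}\setminus\cA_i}\|_1\le t$. Take $H=4h_i$, $\cA=\cA_i$ and $\cZ=\cA_{i+1}\setminus\cA_i$, and let $\cB$ contain the other locations.
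\end{proof}

\begin{lemma}\label{lem:classes}
Let $\delta,t\in(0,1)$, and consider a random unit vector in $\mathbb C^M$ on a finite probability space. The space has a partition into at most $J(\delta,t)$ classes such that the classes whose conditional covariance has norm above $\delta$ have total probability at most $t$.
\end{lemma}

\begin{proof}
Start from the trivial partition. In each offending class, the component along a top eigenvector lies in the unit disc and has variance above $\delta$. Split the class according to a partition of the disc into $O(1/\delta)$ sets of diameter at most $\sqrt{\delta/2}$. Within this class, the average trace of the conditional covariance falls by at least $\delta/2$. The trace starts at no more than one, so the conclusion holds after at most $2/(\delta t)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a small $\varepsilon$, and put $t=\varepsilon^3/N$ and $q=\lceil4N/\varepsilon^2\rceil+1$. For each $H\ge1$, define
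\[
\tau=\frac tH,\qquad n=n(\tau),\qquad\beta=\frac{t\varepsilon^2}{16n^2q^3H^2N^2}.
\]
Take $\delta,\theta$ from Lemma~\ref{lem:round} and $J=J(\delta,t)$ from Lemma~\ref{lem:classes}, and set $\vartheta(H)=\theta t/J$. The function $\vartheta$ depends only on $\varepsilon$ and $N$.

\emph{Step 1: Averaging the powers.} Choose a schedule with mean rate $\lambda$. Whenever $\|x\|_1>1/\varepsilon$, scale $x$ down to norm $1/\varepsilon$. Every SINR decreases by a factor of at most $1+\varepsilon$, so now
\[
\|x\|_1\le1/\varepsilon,\qquad\lambda/(1+\varepsilon)\le\E\,r(x)\le\lambda .
\]
Let $P$ be the law of this schedule, and let $\widetilde P$ have density proportional to $1/(1+\|x\|_1)$ with respect to $P$. Each of the two measures is at most $2/\varepsilon$ times the other. For an event $\Omega$, put $x^\Omega=\widetilde\E[x\mid\Omega]$. Direct substitution gives
\[
\frac{x^\Omega}{1+\|x^\Omega\|_1}=\E\Big[\frac{x}{1+\|x\|_1}\,\Big|\,\Omega\Big].
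\]
By concavity of the logarithm,
\begin{equation}\label{eq:jensen}
r(x^\Omega)\ge\E[r(x)\mid\Omega].
\end{equation}
Also $\cost(x^\Omega)\le1$ and $\|x^\Omega\|_1\le1/\varepsilon$. The vector $b=\widetilde\E x$ obeys the same two bounds, and \eqref{eq:slope} gives $b\le C_{\varepsilon,N}\lambda$.

\emph{Step 2: Splitting the locations and the schedule.} Apply Lemma~\ref{lem:split} to $b$. This fixes $H$ and all the parameters above, within a finite set that depends only on $\varepsilon$ and $N$. Put $R=H^{-1}\sum_{k\in\cA}R_k$. Since $R\preceq D$,
\begin{equation}\label{eq:mass}
\|y\one_{\cA}\|_1\le H\cost(y)\qquad\text{for all }y\ge0 .
\end{equation}
Apply Lemma~\ref{lem:classes} to $D^{1/2}\phi$ under $\widetilde P$. Call a class $\Omega$ \emph{good} if its covariance has norm at most $\delta$ and $\widetilde P(\Omega)\ge t/J$. The other classes have total $\widetilde P$-probability at most $2t$. A good class has $x^\Omega\le(J/t)b$, and therefore $\cost(x^\Omega\one_{\cB})\le\theta$.

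\emph{Step 3: Replacing a class by $n$ actions.} For a good class, apply Lemma~\ref{lem:round} to the law of $\phi$ under $\widetilde P(\cdot\mid\Omega)$, with $d=x^\Omega\one_{\cB}$. Note that $x^\Omega\le w$. For $l=1,\dots,n$, define feasible actions $(\phi^l,x^l)$ by
\[
x^l_k=\begin{cases}
\eta_k(\phi^l)\min\{1,\kappa^2x^\Omega_k/\bar\eta_k\},&k\in\cA,\\
\kappa^2x^\Omega_k\,\one\{\eta_k(\phi^l)\ge x^\Omega_k\},&k\in\cB,\\
0,&k\in\cZ,
\end{cases}
\]
where the first expression is zero if $\bar\eta_k=0$. By construction, $\frac1n\sum_lx^l\le\kappa^2x^\Omega$.

We claim that, with probability at least $1-t$,
\begin{equation}\label{eq:typical}
\|x^l\|_1\le\|x^\Omega\|_1+\varepsilon\quad\text{and}\quad Gx^l_k\le Gx^\Omega_k+\varepsilon\qquad\text{for all }k,l .
\end{equation}
Partition $\cA$ greedily into at most $q$ groups, each of which is a singleton or has $x^\Omega$-mass at most $\varepsilon/(2N)$. Let $Y$ be the sum of $x^l_k$ over one group. Its mean does not depend on $l$, by symmetry, and so is at most the $x^\Omega$-mass of the group.

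Each $x^l_k$ with $k\in\cA$ is $1$-Lipschitz in each of $\eta_k(\phi^1),\dots,\eta_k(\phi^n)$. For configurations $\phi,\phi'$, the Cauchy--Schwarz inequality gives
\[
\sum_{k\in\cA}|\eta_k(\phi)-\eta_k(\phi')|\le H\|\phi+\phi'\|_R\|\phi-\phi'\|_R\le2H\|\phi-\phi'\|_R .
\]
Lemma~\ref{lem:round}(b) and the Efron--Stein inequality yield $\Var Y\le4nH^2\beta$. By Chebyshev's inequality, the probability that any of the at most $nq$ sums exceeds its mean by more than $\varepsilon/(2Nq)$ is at most $t$. Outside this event \eqref{eq:typical} holds, because $x^l_k\le x^\Omega_k$ for $k\notin\cA$.

If \eqref{eq:typical} fails, reset all $x^l$ to zero. Use zero powers also for the classes that are not good. In every case, define the deficit
\[
y^\Omega=\kappa^2x^\Omega-\frac1n\sum_lx^l,\qquad0\le y^\Omega\le x^\Omega .
\]
Under \eqref{eq:typical}, formula \eqref{eq:slope} gives $(1+2\varepsilon)s_k(x^l)\ge s_k(x^\Omega)$. Hence
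\begin{equation}\label{eq:class}
\kappa^2r(x^\Omega)\le\frac{1+2\varepsilon}n\sum_lr(x^l)+Gy^\Omega .
\end{equation}
This also holds when the powers are zero, since $s_k\le G$.

\emph{Step 4: The total deficit is small.} Give each action of class $\Omega$ the time share $P(\Omega)/n$. This defines a random schedule with at most $nJ$ configurations. Let $\bar r$ be its mean rate. By \eqref{eq:jensen} and \eqref{eq:class},
\begin{equation}\label{eq:total}
\frac{\kappa^2\lambda}{1+\varepsilon}\le(1+2\varepsilon)\bar r+\frac{2G}\varepsilon\,y,
\qquad y=\sum_\Omega\widetilde P(\Omega)\,y^\Omega\le b .
\end{equation}
From now on, $\E$ refers to the randomness of the construction. There are three sources of deficit.
\begin{itemize}
\item Classes that are not good, and failures of \eqref{eq:typical}, have expected $\widetilde P$-weight at most $3t$. They contribute expected cost at most $3t$ and expected $\ell^1$ norm at most $3t/\varepsilon$.
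\item The remaining deficit of a class on $\cA$ is at most $(\kappa^2w-\bar\eta)^+$. By Lemma~\ref{lem:round}(c) and \eqref{eq:mass}, its expectation has cost at most $\tau$ and $\ell^1$ norm at most $H\tau=t$.
\item The remaining deficit on $\cB\cup\cZ$, summed over the classes, is at most $b\one_{\cB\cup\cZ}$, so its cost is always at most $t$. Its expected $\ell^1$ norm is at most $t+\tau/\varepsilon$, by Lemmas~\ref{lem:split} and~\ref{lem:round}(a).
\end{itemize}
It follows that $\cost(\E y)+\|\E y\|_1\le Ct/\varepsilon$. In a far-field network, the second part of Lemma~\ref{lem:round}(c) and $\cost_*\le C\cost$ give also $\E[\cost_*(y)+\|y\|_1]\le Ct/\varepsilon$.

\emph{Step 5: Serving the deficit.} In the far-field case, fix a realization with $\cost_*(y)+\|y\|_1\le Ct/\varepsilon$.

In general, share the time equally among $\lceil t^{-2}\log2K\rceil$ independent realizations. Inequality \eqref{eq:total} holds for the averages. Since $0\le y\le b$, Hoeffding's inequality and a union bound show that the average deficit is at most $\E y+tb$ with positive probability. Fix such an outcome. The cost and the $\ell^1$ norm of its deficit are again at most $Ct/\varepsilon$.

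In both cases, Lemma~\ref{lem:repair} gives a further schedule whose mean rate $r'$ satisfies
\[
\frac{2G}\varepsilon\,y\le\frac{CNt}{\varepsilon^2}\,r'=C\varepsilon\,r' .
\]
Mix the two schedules with weights proportional to $1+2\varepsilon$ and $C\varepsilon$. By \eqref{eq:total}, the mean rate is at least $(\pi/4-C\varepsilon)\lambda$, which is at least $\rho\lambda$ for small $\varepsilon$.

The number of configurations is at most $nJ+C$ in the far-field case, and at most $C_{\varepsilon,N}\log2K$ in general. Every action has $x\le(nJ/t)b$, so $r(x)\le Nx\le C_{\varepsilon,N}\lambda$.
\end{proof}

To summarize, the original schedule is divided into a bounded number of classes with small covariance. Each class is replaced by a few configurations that serve its locations together. The factor $\pi/4$ enters only through \eqref{eq:rice}. Concentration controls the interference, a small perturbation serves the cheap locations, and the remainder takes a share $O(\varepsilon)$ of the time.

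We next consider a slow surface, whose configuration can change only at multiples of a period $\Delta$.

\begin{corollary}\label{cor:delay}
Let $0<\rho<\pi/4$ and $\lambda\in\Lambda$, and let the arrival rates be $\rho\lambda$. For every $\Delta>0$ there is a policy with period $\Delta$ such that, starting from empty queues,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E X_k(t)\,dt\le C_{\rho,N}(1+\lambda_k\Delta)\qquad\text{for every }k .
\]
\end{corollary}

\begin{proof}
Choose $\rho<\rho'<\pi/4$. In each period, draw an independent action from the schedule that Theorem~\ref{thm:main} gives for $\rho'$. Fix $k$ with $\lambda_k>0$. Let $A$ and $S$ count the arrivals and potential departures in one period. They are independent of the backlog $X$ at its start. We have $\E(S-A)\ge(\rho'-\rho)\lambda_k\Delta$, and $r_k\le B\lambda_k$ gives $\E(S^2+A^2)\le C_{\rho,N}\lambda_k\Delta(1+\lambda_k\Delta)$.

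The next backlog satisfies $X'\le(X-S)^++A$, so $X'^2\le X^2+S^2+A^2-2X(S-A)$. Taking expectations and summing gives the bound at the starts of periods. Within a period, the mean backlog grows by at most $\lambda_k\Delta$.
\end{proof}

By Little's law, the mean sojourn time at location $k$ is $O(1/\lambda_k+\Delta)$. The coefficient of $\Delta$ does not depend on $K$, even for arbitrary correlation matrices.

\section{WORST-CASE NETWORKS}

We now show that the threshold $\pi/4$ and the factor $\log K$ cannot be improved.

\begin{theorem}\label{thm:converse}
Fix $N$.
\begin{enumerate}
\item[(i)] Let $\pi/4<\rho\le1$. For every $K$ there are a far-field network, with $M$ sufficiently large, and $\lambda\in\Lambda$ such that $\rho\lambda\in\Lambda(\cC)$ implies $|\cC|\ge c_\rho K$.
\item[(ii)] In this network, let the arrival rates be $\rho\lambda$, and let $K,\Delta\ge C_{\rho,N}$. Every policy with period $\Delta$ has $\E\sum_kX_k(t)\ge c_\rho K\Delta\|\lambda\|_1$ for all $t\ge K\Delta$, even if the powers may change at any time.
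\item[(iii)] Let $0<\rho\le1$ and $K\ge2$. There are a network and $\lambda\in\Lambda$ such that $\rho\lambda\in\Lambda(\cC)$ implies $|\cC|\ge\frac\rho4\lfloor\log_2K\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all three parts, $R_{\rm t}$ is the all-ones matrix.

(i) Choose $\varepsilon>0$ with $(1-\varepsilon)^2\rho\ge\pi/4+2\varepsilon$. Take a linear surface and line-of-sight directions such that $1,\xi_1,\dots,\xi_K$ are linearly independent over $\mathbb Q$. Choose the budgets so that
\[
\eta_k(\phi)=s|a_k|^2,\qquad a_k=\frac1M\sum_m\phi_m\,e(m\xi_k).
\]
Pointing at the locations in turn achieves $\lambda_k=K^{-1}\log(1+Gs/(1+s))$. Fix $s=s(\varepsilon,N)$ so small that $(1-\varepsilon)Gs\le K\lambda_k\le Gs$.

For a set $\mathcal S$ of locations, put $v^2=\sum_{k\in\mathcal S}|a_k|^2$. With independent uniform phases $U_k$, Weyl's equidistribution theorem gives
\begin{equation}\label{eq:weyl}
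v^2\le\frac1M\sum_m\Big|\sum_{k\in\mathcal S}\overline{a_k}\,e(m\xi_k)\Big|
=\E\Big|\sum_{k\in\mathcal S}\overline{a_k}\,U_k\Big|+o(1)\qquad(M\to\infty).
\end{equation}
For fixed $K$, the error is uniform over $|a_k|\le1$, by equicontinuity. Taking all locations gives $v^2\le v+o(1)$, so $\sum_k|a_k|^2\le2$ for large $M$.

For an integer $\ell$, call $k$ \emph{favored} by $\phi$ if $|a_k|^2>2/\ell$. At most $\ell$ locations are favored. Let $\mathcal S$ contain the others. By the Lindeberg central limit theorem and the bound on second moments, the expectation in \eqref{eq:weyl} is at most $\frac{\sqrt\pi}2v+\varepsilon/4$ once $\ell=\ell(\varepsilon)$ is large, uniformly in $K$ and the coefficients. Since $\frac{\sqrt\pi}2v\le\frac\pi8+\frac{v^2}2$, we get $v^2\le\pi/4+\varepsilon$ for large $M$. Thus every action satisfies
\begin{equation}\label{eq:rest}
\sum_{k\text{ not favored}}r_k(x)\le(\pi/4+\varepsilon)\,Gs .
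\end{equation}
At least $K-\ell|\cC|$ locations are favored by no member of $\cC$. Summing their rates gives $(1-\ell|\cC|/K)(1-\varepsilon)\rho\le\pi/4+\varepsilon$, which proves (i).

(ii) Put $n=\lfloor\varepsilon^2K/(2\ell)\rfloor-1$. The window $[t-n\Delta,t]$ contains at most $n+1$ configurations. The random set $\mathcal F$ of locations favored during this window therefore has at most $\varepsilon^2K/2$ members. The arrival counts $A_k$ in the window are Poisson with a common mean $u=\rho\lambda_kn\Delta$, and $u\ge1$ for large $K$ and $\Delta$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{k\in\mathcal F}A_k\le(\varepsilon^2K/2)^{1/2}\big(K(u^2+u)\big)^{1/2}\le\varepsilon Ku .
\]
A departure outside $\mathcal F$ occurs at a location that is not favored at that moment. By \eqref{eq:rest}, the expected number of such departures is at most $(\pi/4+\varepsilon)Gsn\Delta$. Hence
\[
\E\sum_kX_k(t)\ge(1-\varepsilon)Ku-(\pi/4+\varepsilon)Gsn\Delta\ge\varepsilon Gsn\Delta\ge c_\rho K\Delta\|\lambda\|_1 .
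\]

(iii) Let $M=\lfloor\log_2K\rfloor$. For each $a\in\{\pm1\}^M$, create a location with gain $s|a^\intercal\phi|^2$, repeating some to reach $K$ locations. A uniformly random sign configuration has mean gain $sM$ at every location. For small $s$, the vector with all coordinates $\lambda_k=GsM/2$ therefore lies in $\Lambda$.

Consider a schedule that uses $\phi^1,\dots,\phi^L$ with time shares $p_l$. A vertex $v$ of the polytope
\[
\{v\in[-1,1]^M:\ v^\intercal\phi^l=0\text{ for all }l\}
\]
has at most $2L$ coordinates in $(-1,1)$. Round them independently to signs, preserving their means. The resulting vector $a$ has $\E|a^\intercal\phi^l|^2\le2L$ for every $l$. Some location thus has $\sum_lp_l|a^\intercal\phi^l|^2\le2L$, and its mean rate is at most $2GsL$. Supporting $\rho\lambda$ requires $L\ge\rho M/4$.
\end{proof}

\section{CONCLUSION}

For the effective-SINR model with power control and a fixed number of APs, $\pi/4$ is the exact worst-case threshold for stabilizing a RIS-assisted network with few traffic-dependent configurations. Below it, logarithmically many configurations suffice in general, a bounded number suffice in far-field networks, and slow reconfiguration costs a bounded number of periods of delay. Above it, both the number of configurations and the delay can grow at least linearly with the number of locations. We have not settled the case $\rho=\pi/4$, or whether the dependence on the number of APs is necessary. The construction starts from a schedule that achieves $\lambda$, and finding an efficient design with moderate constants remains open.

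\end{document}
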